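# Uniform Convergence of Interpolators for Every Class and Every Input Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** To establish benign overfitting from a norm-based generalization bound, one needs a leading constant of exactly one. Existing bounds of this kind rely on Gaussian features. We prove such a bound for an arbitrary function class and an arbitrary input distribution. If the Gaussian complexity of the class is at most $1+\varepsilon$ times the noise level $\sigma$, then every interpolator in the class is within $O(\sigma\varepsilon^{1/3})$ of the target in $L^1$. Neither the exponent nor the norm can be improved. The bound also covers near-interpolators, and it gives a width-independent guarantee for deep ReLU networks. We use it to prove benign overfitting from the covariance and normalization of the features alone. Nuclear norm minimization overfits benignly for every isotropic measurement ensemble, so noisy matrix completion is consistent even when the observed entries are fit exactly. Basis pursuit is consistent for arbitrary uncorrelated sign features.

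## 1 Introduction

A predictor can fit noisy labels exactly and still be consistent (Bartlett et al., 2020). Nagarajan and Kolter (2019) questioned whether uniform convergence can account for generalization in such regimes. Zhou et al. (2020) proposed to require uniformity only over predictors with zero training error, and speculated that a bound with leading constant one holds in broad generality.

Koehler et al. (2021) proved this for linear regression with Gaussian features. They asked for extensions to other distributions, to near-interpolators and to deep networks. Their proof uses Gordon's minimax theorem, as do its extensions to other losses, near-interpolators and single-index networks (Zhou et al., 2021, 2022, 2023). Distribution-free bounds lose a constant factor or more (Srebro et al., 2010), and so do not reach the Bayes risk.

Recent non-Gaussian results analyze the minimal norm interpolator directly. They assume near-orthogonal samples, independent coordinates, or strong concentration (Shamir, 2022; Kur and Bizeul, 2026; Barzilai and Shamir, 2026; Adamczak et al., 2026). Some of them show that Gaussian predictions can fail.

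We show that the uniform convergence explanation needs neither Gaussian features nor linear predictors. A class that interpolates noise of level $\sigma$ must have Gaussian complexity at least about $\sigma$. Theorem 1 says that if the complexity is barely larger, then *all* interpolators in the class are close to the target. The class can be nonconvex and unbounded, and nothing is assumed about the inputs. The proof applies symmetrization only to the samples whose noise happens to be small, so the constants lost multiply only the excess of the complexity over $\sigma$. Theorem 2 shows that the result is optimal.

Section 4 applies the bound to deep networks, and Section 5 gives sufficient conditions for a general norm. Section 6 verifies benign overfitting for the nuclear and $\ell_1$ norms, including for designs such as matrix completion that are far from Gaussian.

## 2 Problem Formulation

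**Notation.** We write $a_+=\max(a,0)$ and $\|g\|_{L^q}=(\mathbb E|g(x)|^q)^{1/q}$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_{\rm nuc}$. Suprema are assumed measurable, which holds in all our applications. In asymptotic statements everything except $\sigma$ and the network depth may depend on $n$. "With high probability" means with probability tending to one, and $o(1)$ denotes a deterministic sequence.

**Data model.** The pairs $(x_i,y_i)$, $i\le n$, are i.i.d. on $\mathcal X\times\mathbb R$. Fix a target $f^*$ and put $\xi_i=y_i-f^*(x_i)$. Our main theorem assumes only that, for some $\rho,\tau>0$,
$$\Pr(\xi\in E\mid x)\ \ge\ \rho\,\mathrm{Leb}(E)\qquad\text{for all Borel }E\subset[-\tau,\tau].\tag{1}$$
The residual $\xi$ need not be centered, symmetric or independent of $x$, so the model may be misspecified.

By *Gaussian noise* we mean that $\xi\sim N(0,\sigma^2)$ is independent of $x$. Then (1) holds with $\rho=1/(5\sigma)$ for every $\tau\le\sigma$. Define
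$$\hat L(f)=\frac1n\sum_i(f(x_i)-y_i)^2,\qquad L(f)=\mathbb E(f(x)-y)^2,\qquad\hat\sigma^2=\frac1n\sum_i\xi_i^2 .$$
A sequence of random sets of predictors is *uniformly consistent* if the supremum of $\|f-f^*\|_{L^1}$ over the set tends to zero in probability.

**The Gaussian bound.** Under Gaussian noise, the (random) Gaussian complexity of a class $\mathcal F$ is
$$G(\mathcal F)=\sup_{f\in\mathcal F}\frac1{n\sigma}\sum_i\xi_i\,(f-f^*)(x_i).$$
For linear predictors on Gaussian features, Koehler et al. (2021) and Zhou et al. (2021) prove that, up to lower order terms,
$$\sqrt{L(f)}\ \le\ \sqrt{\hat L(f)}+\mathbb E\,G(\mathcal F)\qquad\text{for all }f\in\mathcal F.\tag{$\star$}$$
Consistency follows when the right side tends to $\sigma$. Our goal is to obtain this conclusion for every class and every input distribution.

## 3 Generic Uniform Convergence Guarantee

**Definition 1.** For $\ell\ge0$, the *excess complexity* of a nonempty class $\mathcal F$ is
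$$\Gamma=\sup_{f\in\mathcal F}\frac1n\sum_i\xi_i\,(f(x_i)-y_i)+\ell\hat\sigma .$$
Its value at confidence $\delta\in(0,1)$ is $\Gamma_\delta=\inf_{t\in\mathbb R}\{t+\mathbb E(\Gamma-t)_+/\delta\}$.

By Cauchy–Schwarz, $\Gamma\ge0$ whenever $\mathcal F$ contains a predictor with $\hat L\le\ell^2$. So $\Gamma$ measures the complexity left over after reaching that training error. Under Gaussian noise,
$$\Gamma=\sigma G(\mathcal F)+\ell\hat\sigma-\hat\sigma^2\approx\sigma\,(G(\mathcal F)+\ell-\sigma).\tag{2}$$
The number $\Gamma_\delta$ is the average of the top $\delta$-fraction of the law of $\Gamma$ (Rockafellar and Uryasev, 2000). It is close to $\mathbb E\Gamma$ when $\Gamma$ concentrates, and it is always at most $\mathbb E\Gamma_+/\delta$.

**Theorem 1 (Main generalization bound).** *Assume (1), and let $\mathcal F$ be any class of real functions. With probability at least $1-\delta-e^{-\rho\tau n/4}$,*
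$$\sup_{f\in\mathcal F,\ \hat L(f)\le\ell^2}\|f-f^*\|_{L^1}\ \le\ \frac73\,\tau+\frac{4\,(\Gamma_\delta)_+}{\rho\,\tau^2}.$$

Condition (1) is preserved when $\tau$ decreases, so we can balance the two terms.

**Corollary 1.** *Assume Gaussian noise.*

*(a) If $\Gamma_\delta\le\varepsilon\sigma^2$ with $0<\varepsilon\le1$, then with probability at least $1-\delta-e^{-n\varepsilon^{1/3}/20}$,*
$$\sup_{f\in\mathcal F,\ \hat L(f)\le\ell^2}\|f-f^*\|_{L^1}\le23\,\sigma\,\varepsilon^{1/3}.$$

*(b) If $\ell_n$ is bounded and $\mathbb E(G(\mathcal F_n)+\ell_n-\sigma)_+\to0$, then $\{f\in\mathcal F_n:\hat L(f)\le\ell_n^2\}$ is uniformly consistent.*

These bounds control the square loss in two common situations:

- If $\|g\|_{L^2}\le\kappa\|g\|_{L^1}$ on $\mathcal F-f^*$, then $L(f)-\sigma^2\le\kappa^2\|f-f^*\|_{L^1}^2$. This covers linear predictors whenever the marginals of $x$ have bounded kurtosis.
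- If $|f^*|\le b$, then clipping $f$ to $[-b,b]$ gives excess risk at most $2b\|f-f^*\|_{L^1}$.

Inequality $(\star)$ would give the exponent $1/2$, in $L^2$. Both differences are forced by the generality of Theorem 1.

**Theorem 2 (Optimality).** *Take $f^*=0$ and $\ell=0$. For each statement below, there is a sequence of linear regression problems in which $\mathcal F$ is a norm ball and the statement holds.*

*(a) Fix $\alpha\in(0,1)$. The noise is $N(0,1)$ and $\mathbb E(\Gamma-2\alpha^3)_+\to0$. With high probability, some interpolator in $\mathcal F$ has $\|f\|_{L^1}\ge\alpha-o(1)$.*

*(b) Fix $q>1$. The noise is $N(0,1)$ and $\mathbb E\Gamma_+\to0$. With high probability, $\mathcal F$ contains an interpolator whose $L^q$ norm tends to infinity.*

*(c) The noise is uniform on $\{\pm1\}$ and $\Gamma\le0$. With high probability, some interpolator in $\mathcal F$ has $\|f\|_{L^1}=1$.*

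Part (a) shows that $(\star)$ is false for general classes and distributions, even if we allow a constant factor on the excess risk. Part (c) shows that (1) cannot be dropped.

## 4 Application: Deep Networks

Consider ReLU networks $f(x)=W_k(\cdots(W_1x)_+\cdots)_+$ of depth $k$ and arbitrary widths. Let $\|f\|_{(k)}$ be the infimum of $\prod_j\|W_j\|_F$ over all representations of $f$. Minimizing it is equivalent to minimizing the sum of squared weights. Write $\Sigma=\mathbb E\,xx^T$.

**Corollary 2.** *There are absolute constants $c,C>0$ such that the following holds. Assume Gaussian noise, $\|x\|_2\le1$ and $\|f^*\|_{(k)}\le B$. Let*
$$\varepsilon=\frac1\sigma\Big(\frac B{\sqrt n}+\ell-\sigma\Big)_++\sqrt k\,\Big(\frac1n+\operatorname{Tr}\Sigma^2\Big)^{1/4}.$$
*If $\varepsilon\le c\delta$, then with probability at least $1-2\delta$, every network with $\|f\|_{(k)}\le B$ and $\hat L(f)\le\ell^2$ satisfies $\|f-f^*\|_{L^1}\le C\sigma(\varepsilon/\delta)^{1/3}$.*

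The term $B/\sqrt n$ has coefficient one at every depth, as in the bound that Zhou et al. (2020) proposed for linear predictors. The next result shows that networks of this norm can fit the data. A constant input coordinate supplies the bias.

**Theorem 3 (Benign overfitting).** *Fix $k\ge2$ and assume Gaussian noise. Suppose that $\|x\|_2=1$, that the first coordinate of $x$ is a constant $\beta>0$, and that*
$$n\beta^2\to\infty,\qquad\|f^*\|_{(k)}=o(\sqrt n),\qquad\sum_{j\le n}\lambda_j(\Sigma)\to0,$$
*where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues. Then for some $\varepsilon_n\to0$, the set*
$$\{f:\ \|f\|_{(k)}\le(1+\varepsilon_n)\sigma\sqrt n,\ \ \hat L(f)\le\varepsilon_n\}$$
*is nonempty with high probability and is uniformly consistent.*

These assumptions allow inputs to repeat, so exact interpolation cannot be required.

**Relationship to Zhou et al. (2023).** Their bound has constant one and controls the square loss. It requires Gaussian inputs and a network whose hidden units all share one weight vector. Corollary 2 removes both restrictions, at the price of an $L^1$ conclusion. The complexity estimate it needs comes from the peeling argument of Golowich et al. (2018).

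## 5 General Norm Ball

Let $\|\cdot\|$ be any norm on a space of functions, and set
$$G_1=\sup_{\|g\|\le1}\frac1{n\sigma}\sum_i\xi_ig(x_i).$$
Interpolating the noise requires norm at least $\hat\sigma^2/(\sigma G_1)$. Overfitting is benign when this lower bound is attained and the target is cheap.

**Sufficient conditions for consistency.** There is a sequence $B_n$ such that:

- **(C1)** $\mathbb E(B_nG_1-\sigma)_+\to0$.
- **(C2)** $\|f^*\|=o(B_n)$.
- **(C3)** With high probability, some $g$ has $\|g\|\le(1+o(1))B_n$ and $\frac1n\sum_i(g(x_i)-\xi_i)^2\le o(1)$.

**Theorem 4 (Benign overfitting with a general norm).** *Assume Gaussian noise and (C1)–(C3). Let $\|f^*\|\le b_n\le(1+o(1))B_n$. Then*
$$\inf_{\|f\|\le b_n}\hat L(f)=\sigma^2(1-b_n/B_n)^2+o_P(1),$$
*and the predictors in this ball that attain the infimum up to $o(1)$ are uniformly consistent.*

*If $g$ in (C3) fits the noise exactly, then the interpolators whose norm is at most $1+o(1)$ times the minimum are uniformly consistent.*

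So the whole regularization path is consistent, from training error $\sigma^2$ down to zero. Zhou et al. (2021) proved this for Gaussian features.

**Remark (Localization).** If a crude bound confines the interpolators to a smaller deterministic class, Corollary 1 can be applied to that class. This takes the place of the covariance splitting of Koehler et al. (2021). For example, a component that ranges over an $L^2$ ball of radius $R$ in an $r$-dimensional space adds at most $R\sqrt{r/n}$ to $\mathbb EG$.

## 6 Application: Nuclear Norm and $\ell_1$ Norm Balls

**Matrix sensing and completion.** Call a random $d\times d$ matrix $X$ an *isotropic ensemble* if
$$\|X\|_F=1\qquad\text{and}\qquad\mathbb E\langle X,M\rangle^2=\|M\|_F^2/d^2\quad\text{for all }M.$$
One example is $uv^T$ for independent uniform unit vectors $u,v$. Another is a uniformly chosen element of any orthonormal basis of $\mathbb R^{d\times d}$. The standard basis gives matrix completion. Predictors have the form $\langle X,M\rangle$.

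**Theorem 5.** *Let $X$ be any isotropic ensemble, and let $y=\langle X,M^*\rangle+\xi$ with Gaussian noise. Suppose that*
$$d\log^6d\le n=o(d^2),\qquad\|M^*\|_{\rm nuc}=o(\sqrt{nd}).$$
*Then (C1)–(C3) hold for the nuclear norm with $B_n=\frac12\sigma\sqrt{nd}$, so Theorem 4 applies.*

*Suppose also that $X$ is uniform on an orthonormal basis. Let $\hat M$ minimize the nuclear norm subject to fitting every observed measurement exactly, keeping the first label if a measurement repeats. Then $\mathbb E_X|\langle X,\hat M-M^*\rangle|\to0$ in probability.*

For a rank $r$ matrix with bounded entries, the condition on $M^*$ holds when $n/(rd)\to\infty$. Exact fitting of the noisy entries then gives
$$\frac1{d^2}\sum_{a,b}|\hat M_{ab}-M^*_{ab}|\to0,$$
and the mean squared error vanishes after clipping. The condition $n=o(d^2)$ is necessary, because each observed entry keeps its noise.

Here too, uniform convergence fails in $L^2$. Add $s$ to one unobserved entry, with $d\ll s\ll\sqrt{nd}$. The nuclear norm stays below $(1+o(1))B_n$, while the mean squared error diverges for at least one choice of sign.

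**Basis pursuit.**

**Theorem 6.** *Let $x\in\{\pm1\}^d$ satisfy $\mathbb E\,xx^T=I$, and let $y=\langle w^*,x\rangle+\xi$ with Gaussian noise. Put $B_n=\sigma\sqrt{n/(2\log(d/n))}$ and suppose that*
$$d/n^2\to\infty,\qquad\log d=o(\sqrt n),\qquad\|w^*\|_1=o(B_n).$$
*With high probability there is an interpolator with $\|w\|_1\le(1+o(1))B_n$. The interpolators satisfying any bound of this form are uniformly consistent. In particular, basis pursuit is consistent in $L^1$.*

For example, $x$ can be a random row of a Hadamard matrix, which is determined by only $\log_2d$ random bits. In that example $d/n^2\to\infty$ is necessary for an interpolator to exist with high probability.

**Relationship to previous works.** Consistent estimators for noisy matrix completion have used explicit regularization (Koltchinskii et al., 2011; Negahban and Wainwright, 2012). Zhou et al. (2023) proved benign overfitting for the nuclear norm with Gaussian measurements and a diverging aspect ratio. Theorem 5 treats square matrices and every isotropic ensemble.

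Consistency of basis pursuit for Gaussian features is due to Koehler et al. (2021) and Wang et al. (2022). We borrow the $\ell_1\cap\ell_2$ localization of the latter. Barzilai and Shamir (2026) construct a failure for scaled sign features in exponentially large dimension. Theorem 6 shows that uncorrelated sign features suffice over a wide range of smaller dimensions.

## 7 Proof Sketches

**Proof sketch of Theorem 1.** Take $f^*=0$, $\sigma=1$, $\ell=0$ and $\Gamma\approx\varepsilon$. About $\tau n$ samples have $|\xi_i|\le\tau$; call this set $S$. Let $\mathcal I$ consist of the functions in $\mathcal F$ that interpolate the samples outside $S$.

For $f\in\mathcal I$, only the terms in $S$ contribute to $\Gamma$. Hence
$$\sup_{f\in\mathcal I}\sum_{i\in S}\xi_if(x_i)\lesssim(\varepsilon+\tau^3)n.$$
The class $\mathcal I$ is independent of the samples in $S$, and the signs of their noise are Rademacher variables. So $\mathcal I$ has Rademacher complexity $O(\varepsilon/\tau^2+\tau)$ on $S$.

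An interpolator of all the data lies in $\mathcal I$ and has absolute value at most $\tau$ on $S$. The classical bound for the absolute loss now gives $\|f\|_{L^1}\lesssim\tau+\varepsilon/\tau^2$.

**Proof sketch of Theorems 5 and 6.** Let $H=n^{-1/2}\sum_i\xi_ix_i$. We take $w$ proportional to $\eta(H)$, where $\eta$ is a smoothed subgradient of the dual norm. If $H^{(i)}$ omits sample $i$, then
$$\langle x_i,\eta(H)\rangle\approx\langle x_i,\eta(H^{(i)})\rangle+\frac{\xi_i}{\sqrt n}\,\langle x_i,\nabla\eta(H^{(i)})x_i\rangle .$$
The covariance alone controls the first term. The coefficient of $\xi_i$ is the Onsager term of approximate message passing (Donoho et al., 2009). We show that it is nearly the same for all $i$, so a multiple of $\eta(H)$ nearly interpolates the noise.

## 8 Discussion

For any class and any input distribution, proving benign overfitting reduces to computing a Gaussian complexity and exhibiting one predictor that attains it. We did not need to analyze the minimal norm interpolator itself in any application.

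Our criterion is sufficient, and we do not claim that it is necessary. It gives the sharp constant only at the noise level, so it does not recover $(\star)$ for predictors with constant excess risk. Natural open questions are when the exponent improves to $1/2$, and what replaces (1) for discrete labels. We also leave open whether $\hat M$ in Theorem 5 is consistent in mean square without clipping.

# Appendices

Appendix A collects the tools we use, and Appendix B proves the generic bounds. Appendices C, D and E treat deep networks, the nuclear norm and basis pursuit.

## A Preliminaries

The first lemma is the contraction principle of Ledoux and Talagrand (1991), with an offset.

**Lemma 1.** *Let $\Phi$ be convex and nondecreasing, and let $\theta$ be 1-Lipschitz with $\theta(0)=0$. For independent random signs $\epsilon_i$ and any nonempty set of vectors $(t_0,\dots,t_m)$,*
$$\mathbb E\,\Phi\Big(\sup_t\Big[t_0+\sum_i\epsilon_i\theta(t_i)\Big]\Big)\le\mathbb E\,\Phi\Big(\sup_t\Big[t_0+\sum_i\epsilon_it_i\Big]\Big).$$

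*Proof.* By conditioning on the other signs, it suffices to treat $m=1$. Let $a_\pm=\sup[t_0\pm\theta(t_1)]$ and $b_\pm=\sup[t_0\pm t_1]$. Then
$$a_++a_-\le\sup_{t,t'}\,[t_0+t_0'+|t_1-t_1'|]=b_++b_-,$$
$$\max(a_+,a_-)\le\sup_t\,[t_0+|t_1|]=\max(b_+,b_-).$$
These two inequalities give $\Phi(a_+)+\Phi(a_-)\le\Phi(b_+)+\Phi(b_-)$. ∎

We also use three published results.

**Peeling** (Golowich et al., 2018, proof of Theorem 1). For fixed vectors $z_i$ and $\lambda>0$,
$$\mathbb E\exp\Big(\lambda\sup_{\|f\|_{(k)}\le B}\sum_i\epsilon_if(z_i)\Big)\le2^k\,\mathbb E\exp\Big(\lambda B\Big\|\sum_i\epsilon_iz_i\Big\|_2\Big).\tag{3}$$

**Norm universality** (Brailovskaya and van Handel, 2024). Let $Z=\sum_iZ_i$ be a sum of independent centered symmetric $D\times D$ matrices with $\|Z_i\|_{op}\le R$. Let $Z^{\rm g}$ be the centered Gaussian matrix with the same covariance. Put $v^2=\|\mathbb EZ^2\|_{op}$ and $v_*^2=\sup\mathbb E\langle a,Zb\rangle^2$, where $a,b$ range over unit vectors. With probability at least $1-De^{-t}$,
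$$\|Z\|_{op}\le\mathbb E\|Z^{\rm g}\|_{op}+C\big(v_*t^{1/2}+R^{1/3}v^{2/3}t^{2/3}+Rt\big).\tag{4}$$

**Restricted isometry** (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Theorem 12.32). Let $X\in\{\pm1\}^{n\times d}$ have i.i.d. rows with $\mathbb Exx^T=I$, and let $s=\lfloor cn/(\log^3n\log d)\rfloor\ge1$. With probability at least $1-1/n$, every $s$-sparse $v$ satisfies
$$\tfrac12\|v\|_2^2\le\|Xv\|_2^2/n\le\tfrac32\|v\|_2^2.$$
Split an arbitrary $v$ into blocks of size $s$ by decreasing magnitude. The Euclidean norms of the blocks after the first sum to at most $\|v\|_1/\sqrt s$. So on the same event,
$$\|v\|_2\le C\big(\|Xv\|_2/\sqrt n+\|v\|_1/\sqrt s\big)\qquad\text{for all }v.\tag{5}$$

## B Uniform Convergence Bounds

### B.1 Proof of Theorem 1

Assume $\mathbb E\Gamma_+<\infty$, since otherwise there is nothing to prove. Let $g$ range over $\mathcal F-f^*$.

**Step 1: isolating samples with small noise.** By (1), the law of $(x,\xi)$ is a mixture that gives weight $2\rho\tau$ to $P_x\otimes\mathrm{Unif}[-\tau,\tau]$, where $P_x$ is the law of $x$. Let $S$ be the set of indices drawn from this component, and let $m=|S|$. Chernoff's bound gives
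$$\Pr(m<\rho\tau n)\le e^{-\rho\tau n/4}.\tag{6}$$

Condition on $S$ and on the samples outside $S$. For $i\in S$ write $\xi_i=\epsilon_iU_i$. Here $x_i\sim P_x$, the signs $\epsilon_i$ and the magnitudes $U_i\sim\mathrm{Unif}[0,\tau]$ are all independent. The following quantities are fixed by the conditioning:
$$Q=\sum_{i\notin S}\xi_i^2,\qquad D(g)=\sum_{i\notin S}\xi_i\,(g(x_i)-\xi_i)+\ell\sqrt n\sqrt{Q+\frac{m\tau^2}4}-\frac{m\tau^2}3 .$$
Fix $K>0$, let $\theta(t)=\min(|t|,K)$, and define
$$Z=\sup_g\Big[D(g)+\frac\tau4\sum_{i\in S}\big(\mathbb E_x\theta(g(x))-\theta(g(x_i))\big)\Big].$$

**Step 2: comparing $Z$ with $\Gamma$.** Let $\Phi(z)=(z/n-t)_+$, and let $x_i'$ be independent copies of $x_i$. Under the conditioning,
$$\begin{aligned}
\mathbb E\Phi(Z)&\le\mathbb E\Phi\Big(\sup_g\Big[D(g)+\frac\tau4\sum_{i\in S}\epsilon_i\big(\theta(g(x_i'))-\theta(g(x_i))\big)\Big]\Big)\\
&\le\mathbb E\Phi\Big(\sup_g\Big[D(g)+\frac\tau2\sum_{i\in S}\epsilon_i\,\theta(g(x_i))\Big]\Big)\\
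&\le\mathbb E\Phi\Big(\sup_g\Big[D(g)+\frac\tau2\sum_{i\in S}\epsilon_i\,g(x_i)\Big]\Big)\\
&\le\mathbb E\Phi(n\Gamma).
\end{aligned}$$
The first line uses Jensen's inequality and the exchangeability of $x_i$ and $x_i'$. For the second, write the bracket as the average of two brackets that each contain $D(g)$, and use convexity. The third line is Lemma 1.

The fourth line is Jensen's inequality over the $U_i$. Indeed,
$$n\Gamma=\sup_g\Big[\sum_{i\notin S}\xi_i(g(x_i)-\xi_i)+\sum_{i\in S}\epsilon_iU_ig(x_i)\Big]+\ell\sqrt n\sqrt{Q+\sum_{i\in S}U_i^2}-\sum_{i\in S}U_i^2 .$$
The first two terms are convex in $U$, and $\mathbb EU_i=\tau/2$ and $\mathbb EU_i^2=\tau^2/3$.

Removing the conditioning gives $\mathbb E(Z/n-t)_+\le\mathbb E(\Gamma-t)_+$ for all $t$. We turn this into a tail bound in the manner of Panchenko (2003). For $u>\Gamma_\delta$, choose $t$ with $u-t>\mathbb E(\Gamma-t)_+/\delta$. Markov's inequality gives $\Pr(Z\ge nu)\le\delta$. Hence
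$$\Pr(Z>n\Gamma_\delta)\le\delta.\tag{7}$$

**Step 3: evaluating at a near-interpolator.** Suppose $r_i=g(x_i)-\xi_i$ satisfies $\|r\|_2\le\ell\sqrt n$. For $i\in S$ we have $\theta(g(x_i))\le\tau+|r_i|$. By Cauchy–Schwarz,
$$\sum_{i\notin S}\xi_ir_i-\frac\tau4\sum_{i\in S}|r_i|\ \ge\ -\ell\sqrt n\sqrt{Q+m\tau^2/16}.$$
Substituting into the definition of $Z$ gives
$$Z\ge\frac{m\tau}4\big(\mathbb E_x\theta(g(x))-\tau\big)-\frac{m\tau^2}3 .$$
Outside the events in (6) and (7), every such $g$ therefore satisfies
$$\mathbb E_x\min(|g(x)|,K)\le\frac73\tau+\frac{4(\Gamma_\delta)_+}{\rho\tau^2}.$$
The event that this fails for some such $g$ increases with $K$. Letting $K\to\infty$ completes the proof. ∎

### B.2 Proof of Corollary 1

For (a), apply Theorem 1 with $\rho=1/(5\sigma)$ and $\tau=\sigma\varepsilon^{1/3}$.

For (b), equation (2) and $\mathbb E|\hat\sigma^2-\sigma^2|\to0$ show that $\gamma_n=\mathbb E\Gamma_+/\sigma^2$ tends to zero. Apply (a) with $\delta=\varepsilon=\max(\sqrt{\gamma_n},1/n)$. ∎

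### B.3 Proof of Theorem 2

Let $x$ be uniform on the standard basis of $\mathbb R^d$, and identify $f$ with a vector. We choose $d$ large enough, depending on $n$, that the samples are distinct with high probability. In (a) and (b), the contribution of repeated samples to $\mathbb E\Gamma_+$ vanishes as $d\to\infty$ with $n$ fixed.

**(a)** Let $\psi^*(s)=\max(s^2/2,\alpha|s|)$, and let $\psi$ be its convex conjugate. Then $\psi$ is even, $\psi(\alpha)=0$, and $(v^2-\alpha^2)_+/2\le\psi(v)\le v^2/2$. So
$$\mathcal F=\Big\{f:\sum_{j\le d}\psi(f_j)\le(1+\alpha^3)\,n/2\Big\}$$
is a norm ball, and its coordinates are bounded independently of $d$.

For distinct samples, Young's inequality gives
$$\Gamma\le\frac{1+\alpha^3}2+\frac1n\sum_i\big(\psi^*(\xi_i)-\xi_i^2\big).$$
The right side has variance $O(1/n)$ and mean
$$\frac{\alpha^3}2+\mathbb E\Big(\alpha|\xi|-\frac{\xi^2}2\Big)_+\le\frac{\alpha^3}2+\frac2{\sqrt{2\pi}}\cdot\frac{2\alpha^3}3<2\alpha^3 .$$
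The function equal to $\xi_i$ at $x_i$ and to $\alpha$ elsewhere lies in $\mathcal F$ whenever $\hat\sigma^2\le1+\alpha^3$. Its $L^1$ norm is at least $\alpha(1-n/d)$.

**(b)** Let $\gamma=(1-1/q)/2$ and $h=d^{1-\gamma}e_1$. Then $\|h\|_{L^1}=d^{-\gamma}$ and $\|h\|_{L^q}=d^\gamma$. Let $\mathcal F$ be the sum of the segment $[-h,h]$ and the Euclidean ball of radius $(1+n^{-1/4})\sqrt n$.

For distinct samples, the ball contributes $(1+n^{-1/4})\hat\sigma-\hat\sigma^2$ to $\Gamma$. The segment contributes at most $d^{-\gamma}$ in expectation. With high probability $e_1$ is not sampled, and $h+\sum_i\xi_ix_i$ is an interpolator in $\mathcal F$.

**(c)** Take $\mathcal F=[-1,1]^d$, so that $\Gamma\le0$. The function that fits the samples and equals $1$ elsewhere has $L^1$ norm one. ∎

### B.4 Proof of Theorem 4

Put $s_n=b_n/B_n$, and let $\mathcal F_n$ be the ball of radius $b_n$. By (C2) and (C3), with high probability it contains $f^*+s_n'g$ for some $s_n'=s_n+o(1)$. This predictor has $\sqrt{\hat L}\le(1-s_n)\sigma+o(1)$. So with high probability all the near-minimizers satisfy $\hat L\le\ell_n^2$, for some $\ell_n=(1-s_n)\sigma+o(1)$.

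Since $G(\mathcal F_n)\le(b_n+\|f^*\|)G_1$, conditions (C1) and (C2) give
$$\mathbb E(G(\mathcal F_n)+\ell_n-\sigma)_+\to0.$$
Uniform consistency follows from Corollary 1(b). The matching lower bound on the training error follows from $\hat\sigma\sqrt{\hat L(f)}\ge\hat\sigma^2-\sigma G(\mathcal F_n)$.

If $g$ fits the noise exactly, the minimal norm is at most $(1+o(1))B_n$ with high probability. Apply Corollary 1(b) with $\ell_n=0$. ∎

## C Deep Networks

In this appendix $X$ is the matrix with rows $x_i$.

### C.1 Proof of Corollary 2

Let $Y=\sup_{\|f\|_{(k)}\le B}\sum_i\xi_if(x_i)-B\sigma\sqrt n$. Networks are positively homogeneous, so we can apply (3) with $z_i=|\xi_i|x_i$. Gaussian concentration of $\|X^T\xi\|_2$ and the bound $\|X\|_F\le\sqrt n$ give
$$\mathbb E[e^{\lambda Y}\mid X]\le2^k\exp\big(\lambda^2B^2\sigma^2\|X\|_{op}^2/2\big).$$
Use $\mathbb EY_+\le\lambda^{-1}\log(1+\mathbb Ee^{\lambda Y})$ and optimize over $\lambda$. This gives $\mathbb E[Y_+\mid X]\le C\sqrt k\,B\sigma\|X\|_{op}$.

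Next, $|f^*(x)|\le\|W_1x\|_2\prod_{j\ge2}\|W_j\|_F$ for any representation of $f^*$. Hence $\sum_if^*(x_i)^2\le B^2\|X\|_{op}^2$, and
$$\mathbb E\Big[\Big|\sum_i\xi_if^*(x_i)\Big|\ \Big|\ X\Big]\le B\sigma\|X\|_{op}.$$
Finally, $\mathbb E\|X\|_{op}^4\le\mathbb E\|XX^T\|_F^2\le n+n^2\operatorname{Tr}\Sigma^2$.

When $\varepsilon\le1$ we have $B/\sqrt n+\ell\le2\sigma$. Substituting these estimates into (2) then gives $\mathbb E\Gamma_+\le C\varepsilon\sigma^2$. Apply Corollary 1(a) with $C\varepsilon/\delta$ in place of $\varepsilon$. Since $n^{-1/4}\le\varepsilon\le c\delta$, the exponential term in the failure probability is at most $\delta$ when $c$ is small. ∎

### C.2 Proof of Theorem 3

We have $\operatorname{Tr}\Sigma^2\le\lambda_1(\Sigma)\to0$, so Corollary 2 gives uniform consistency for any $\varepsilon_n\to0$. It remains to construct one network in the set.

**A linear fit of the noise.** Let $x_i'$ be the projection of $x_i$ onto the span of $x_1,\dots,x_{i-1}$, and let $X'$ have rows $x_i'$. By independence,
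$$\mathbb E\|X'\|_F^2\le n\sum_{j\le n}\lambda_j(\Sigma)=o(n).$$
The rows of $X-X'$ are orthogonal, with squared norms $1-\|x_i'\|_2^2$. Therefore
$$\|XX^T-I\|_{\rm nuc}\le2\sqrt n\,\|X'\|_F+\|X'\|_F^2=o_P(n).$$
So with high probability, all but $o(n)$ eigenvalues of $XX^T$ are at least $1-o(1)$.

Let $P$ project onto the corresponding eigenvectors, and set $w=X^T(XX^T)^+P\xi$. Since $\xi$ is independent of $X$,
$$\|w\|_2\le(1+o_P(1))\,\sigma\sqrt n,\qquad\|Xw-\xi\|_2^2=o_P(n).$$

**The network.** Choose $b\to\infty$ with $b/\beta=o(\sqrt n)$. Let $u=(b/\beta)e_1$, so that $\langle u,x\rangle=b$, and define
$$f(x)=f^*(x)+\langle w+u,x\rangle_+-\langle u,x\rangle_+ .$$
Then $|f(x_i)-y_i|\le|\langle w,x_i\rangle-\xi_i|+(|\xi_i|-b)_+$, so $\hat L(f)=o_P(1)$.

Each of the three summands is a network of depth $k$. Balance the layer norms of each and place them in parallel. This gives
$$\|f\|_{(k)}^{2/k}\le\|f^*\|_{(k)}^{2/k}+\|w+u\|_2^{2/k}+\|u\|_2^{2/k}\le(1+o_P(1))(\sigma\sqrt n)^{2/k}.\qquad∎$$

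## D Nuclear Norm

Take $\sigma=1$. Put $a_i=\xi_i\sqrt{d/n}$ and $A=\sum_ia_iX_i$. Boldface denotes the symmetric dilation
$$\mathbf M=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}.$$
Then $\|\mathbf X\|_{op}\le1$, $\|\mathbf X\|_F^2=2$ and $\mathbb E\mathbf X^2=I/d$. For any fixed $2d\times2d$ matrix $N$,
$$\mathbb E\langle\mathbf X,N\rangle^2\le2\|N\|_F^2/d^2,\qquad\mathbb E\|N\mathbf X\|_F^2=\|N\|_F^2/d.\tag{8}$$
Let $\nu$ be the semicircle law on $[-2,2]$, with moments $m_s$.

A *hybrid* is obtained from $A$ by deleting some summands and replacing some others by independent matrices with i.i.d. $N(0,1/(nd))$ entries. A Gaussian summand also has the form $a_iX_i$. There $X_i$ is uniform on the Frobenius sphere, which is an isotropic ensemble. The scalar $a_i\sqrt{n/d}$ is independent of $X_i$, symmetric and uniformly sub-Gaussian, with variance one.

**Lemma 2.** *For each fixed $q\ge1$, $\mathbb E(\|A\|_{op}-2)_+^q\to0$, uniformly over hybrids.*

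*Proof.* Truncate each $a_i$ symmetrically at $R=C'\sqrt{d\log d/n}$, which is at most $C'\log^{-5/2}d$. For the truncated sum, (8) gives $v\le1$ and $v_*^2\le2/d$.

Its Gaussian counterpart is the dilation of a matrix with i.i.d. entries of variance at most $1/d$. This has expected norm at most $2$. With $t=C'\log d$, the error term in (4) is $O(\log^{-1/6}d)$.

By taking $C'$ large, we make the probability that either (4) or the truncation fails smaller than any prescribed power of $d$. On that event, use $\|A\|_{op}\le\sum_i|a_i|$ and Cauchy–Schwarz. ∎

The next lemma shows that the Onsager term does not depend on the measurement.

**Lemma 3.** *Fix integers $s,t\ge0$ with $s+t$ even. Uniformly over deterministic $Y$ with $\|Y\|_F=1$,*
$$T(A):=\tfrac12\operatorname{Tr}(\mathbf Y\mathbf A^s\mathbf Y\mathbf A^t)\to m_sm_t\quad\text{in }L^2.$$
*The same holds if one summand is deleted from $A$.*

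*Proof.* For a hybrid $A$, write $A=A'+a_iX_i$ and $K=1+\|A'\|_{op}$. Lemma 2 bounds all moments of $K$. Expand
$$T(A)=\sum_ja_i^jT_j,$$
where $T_j$ collects the terms containing $j$ copies of $\mathbf X_i$.

We have $T_1=\langle\mathbf X_i,N\rangle$, where $N$ is independent of $X_i$ and $\|N\|_F\le CK^{s+t}$. By (8), $\mathbb ET_1^2\le C/d^2$.

For $j\ge2$, each trace in $T_j$ contains two disjoint cyclic subwords of the form $\mathbf Y\mathbf A'^{\,r}\mathbf X_i$ or $\mathbf X_i\mathbf A'^{\,r}\mathbf Y$. If both powers of $\mathbf A$ contribute an $\mathbf X_i$, pair each $\mathbf Y$ with the next $\mathbf X_i$. Otherwise, pair the first and last $\mathbf X_i$ with the $\mathbf Y$ on their respective sides.

Bound these two subwords in Frobenius norm and all other factors in operator norm. Each subword has Frobenius norm at most $\sqrt2K^r$. By (8), its squared norm has conditional mean at most $2K^{2r}/d$. Hence
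$$\mathbb E|T_j|+\mathbb ET_j^2\le C/d\qquad(j\ge2).$$
The Efron–Stein inequality now gives
$$\operatorname{Var}T\le\sum_i\mathbb E\big(T(A)-T(A-a_iX_i)\big)^2\le Cn\Big(\frac dn\cdot\frac1{d^2}+\frac{d^2}{n^2}\cdot\frac1d\Big)\to0.$$

To compute the mean, replace the summands by Gaussian ones, one at a time, as in Lindeberg's method. The terms with $j\le2$ have the same expectation before and after each replacement. So $\mathbb ET$ changes in total by at most $Cn(d/n)^{3/2}/d$, which tends to zero.

In the Gaussian case, write $A=U\operatorname{diag}(\mu)V^T$ with $U$, $V$, $\mu$ independent and $U,V$ Haar distributed. The entries of $\tilde Y=U^TYV$ are uncorrelated, with second moment $d^{-2}$.

If $s$ and $t$ are even, the quarter-circle law and Lemma 2 give
$$\mathbb ET=\mathbb E\Big[d^{-2}\sum_{j,l}\mu_j^s\mu_l^t\Big]\to m_sm_t.$$
If they are odd, then
$$\mathbb ET=\mathbb E\sum_{j,l}\tilde Y_{jl}\tilde Y_{lj}\,\mu_j^s\mu_l^t=d^{-2}\,\mathbb E\sum_j\mu_j^{s+t}\to0=m_sm_t.$$
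The proof is unchanged with $n-1$ summands. ∎

### Proof of Theorem 5

Here $G_1=\|A\|_{op}/\sqrt{nd}$, so Lemma 2 gives (C1). Condition (C2) is assumed.

**Condition (C3).** Let $r$ be odd. Expanding around $A'=A-a_iX_i$ gives
$$\tfrac12\langle\mathbf X_i,\mathbf A^r\rangle=\tfrac12\langle\mathbf X_i,\mathbf A'^{\,r}\rangle+a_i\sum_{s+t=r-1}\tfrac12\operatorname{Tr}(\mathbf X_i\mathbf A'^{\,s}\mathbf X_i\mathbf A'^{\,t})+O\big(a_i^2(K+|a_i|)^r\big).$$
By (8), the first term has mean square $O(1/d)$. This is $o(d/n)$ because $n=o(d^2)$. The remainder has mean square $O(d^2/n^2)$, which is also $o(d/n)$.

The sum is independent of $a_i$. Applying Lemma 3 conditionally on $X_i$ shows that it converges in $L^2$ to $\sum_{s+t=r-1}m_sm_t$. By the Catalan recursion, this equals $m_{r+1}$.

For an odd polynomial $p$, let $p(A)$ be the upper right block of $p(\mathbf A)$, and put $c_p=\int z\,p(z)\,d\nu(z)$. If $c_p>0$, define
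$$M_p=\sqrt{n/d}\;p(A)/c_p.$$
By linearity in $p$, the expansion above shows that
$$\frac1n\sum_i\mathbb E\big(\langle X_i,M_p\rangle-\xi_i\big)^2\to0.$$

To compute the norm of $M_p$, take $t=0$ in Lemma 3 and average over an independent copy $Y$ of $X$. Since $\mathbb E\mathbf Y^2=I/d$, we obtain $\operatorname{Tr}\mathbf A^s/(2d)\to m_s$ for even $s$. The odd traces vanish. Thus the spectral distribution of $\mathbf A$ converges to $\nu$ with all moments, and
$$\|M_p\|_{\rm nuc}=\sqrt{nd}\,\Big(\frac{\int|p|\,d\nu}{c_p}+o_P(1)\Big).$$

Let $p$ approximate an odd continuous function that is supported near $\pm2$ and nonnegative on $[0,2]$. The ratio can then be made arbitrarily close to $1/2$. A diagonal choice of $p$ gives (C3).

**Exact fitting.** Suppose $X$ is uniform on an orthonormal basis, and let $M$ be the matrix from (C3). Define
$$E=\sum_i\big(\xi_i-\langle X_i,M\rangle\big)X_i,$$
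where the sum runs over the first occurrence of each measurement. Orthonormality gives $\|E\|_F=o_P(\sqrt n)$, so $\|E\|_{\rm nuc}=o_P(\sqrt{nd})$.

The matrix $M^*+M+E$ satisfies all the constraints defining $\hat M$. Therefore $\|\hat M\|_{\rm nuc}\le(1+o(1))B_n$ with high probability.

Each sample is a repeat with probability at most $n/d^2$, so $\mathbb E\hat L(\hat M)\le2n/d^2\to0$. Corollary 1(b) completes the proof. ∎

## E Basis Pursuit

Take $\sigma=1$, and let $X$ have rows $x_i$. Put $H=X^T\xi/\sqrt n$ and $t=\sqrt{2\log(d/n)}$, so that $B_n=\sqrt n/t$. Each $H_j$ is standard Gaussian. Our assumptions give $t^2=o(\sqrt n)$ and, for large $n$, $t^2\ge\log d$.

**Lemma 4.** *With high probability, there is $v$ with $Xv=\xi$ and $\|v\|_1\le(1+o(1))B_n$.*

*Proof.* Fix $\varepsilon\in(0,1/4)$, and set $\lambda=(1-2\varepsilon)t$ and $T=(1+\varepsilon)\lambda\le t$. These choices give
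$$\lambda T-\frac{T^2}2=\frac{(1-\varepsilon^2)\lambda^2}2,\qquad e^{\lambda T-\lambda^2/2}\le(d/n)^{1-2\varepsilon}.\tag{9}$$
Let $\eta$ be the odd function with $\eta'(z)=\lambda\cosh(\lambda\min(|z|,T))$, applied coordinatewise. Define
$$N=\sum_j\eta'(H_j),\qquad v_0=\sqrt n\,\eta(H)/N .$$

**The normalization.** Condition on $|\xi_1|,\dots,|\xi_n|$. For $j\ne l$, the pair $\operatorname{sign}(\xi_i)\,(x_{ij},x_{il})$ is uniform on $\{\pm1\}^2$. So the $H_j$ are conditionally pairwise independent.

With high probability over the conditioning, uniformly for $0\le u\le t$,
$$\mathbb E\cosh(uH_j)=\prod_i\cosh(u\xi_i/\sqrt n)=e^{u^2/2+o(1)}.$$
Also,
$$\cosh(\lambda z)\,1\{|z|>T\}\le2e^{-(T-\lambda)T}\cosh(Tz).$$
Together with (9), these show that $N$ has conditional mean $(1+o(1))\lambda de^{\lambda^2/2}$.

Its conditional variance is at most $\lambda e^{\lambda T}$ times this mean. By (9) and Chebyshev's inequality,
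$$N=(1+o_P(1))\,\lambda d\,e^{\lambda^2/2}.\tag{10}$$

**The norm.** We have
$$|\eta(z)|\le\eta'(z)/\lambda+\lambda e^{\lambda T}(|z|-T)_+,\qquad\mathbb E(|H_j|-T)_+\le e^{-T^2/2}.$$
By (9) and (10), $\|\eta(H)\|_1\le(1+o_P(1))N/\lambda$. Hence $\|v_0\|_1\le(1+o_P(1))\sqrt n/\lambda$.

**The residual.** Let $H^{(i)}=H-\xi_ix_i/\sqrt n$. The function $\log\eta'$ is $\lambda$-Lipschitz, and $x_{ij}^2=1$. Therefore
$$\langle x_i,v_0\rangle=\frac{\sqrt n}N\,\langle x_i,\eta(H^{(i)})\rangle+\xi_ie^{\theta_i},\qquad|\theta_i|\le\lambda|\xi_i|/\sqrt n .$$
The average of $\xi_i^2(e^{\theta_i}-1)^2$ over $i$ is $O_P(\lambda^2/n)$, which is $o_P(\lambda^{-2})$.

For the other term, $x_i$ is isotropic and independent of $H^{(i)}$, whose coordinates are centered Gaussians of variance at most one. The bound $|\eta(z)|\le|z|\,\eta'(z)$ gives $\eta(z)^2\le\lambda^2e^{\lambda T}z^2\cosh(\lambda z)$. Hence
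$$\mathbb E\langle x_i,\eta(H^{(i)})\rangle^2=\mathbb E\|\eta(H^{(i)})\|_2^2\le d\,\lambda^2(1+\lambda^2)\,e^{\lambda T+\lambda^2/2}.$$
By (9) and (10), this term contributes $O_P(\lambda^2(d/n)^{-2\varepsilon})$ to the average squared residual, which is again $o_P(\lambda^{-2})$. So $r=\xi-Xv_0$ satisfies $\|r\|_2=o_P(\sqrt n/\lambda)$.

**Exact interpolation.** Isotropy gives
$$\mathbb E\|XX^T/d-I\|_F^2=n(n-1)/d\to0,$$
so $XX^T\succeq(d/2)I$ with high probability. The vector $v_1=X^T(XX^T)^{-1}r$ then satisfies $Xv_1=r$ and
$$\|v_1\|_1\le\sqrt d\,\|v_1\|_2\le\sqrt2\,\|r\|_2.$$
Take $v=v_0+v_1$, and let $\varepsilon\to0$ slowly. ∎

### Proof of Theorem 6

Lemma 4 supplies the interpolator $w^*+v$.

Now let $w$ be any interpolator with $\|w\|_1\le(1+o(1))B_n$. Apply (5) to $w-w^*$, using $X(w-w^*)=\xi$ and $t^2\ge\log d$. With high probability, every such $w$ lies in the deterministic class
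$$\mathcal F_n=\{w:\ \|w-w^*\|_1\le(1+o(1))B_n,\ \ \|w-w^*\|_2\le R\},\qquad R=C\log^{3/2}n .$$

Put $u=\sqrt{2\log(d\log^4n/n)}$, which is $(1+o(1))t$. Splitting each $|H_j|$ at level $u$ gives
$$G(\mathcal F_n)\le(1+o(1))\frac{uB_n}{\sqrt n}+\frac R{\sqrt n}\Big(\sum_j(|H_j|-u)_+^2\Big)^{1/2}.$$
The first term is $1+o(1)$. The sum has expectation at most $de^{-u^2/2}=n/\log^4n$, so the second term has expectation $O(\log^{-1/2}n)$.

Thus $\mathbb E(G(\mathcal F_n)-1)_+\to0$, and Corollary 1(b) with $\ell_n=0$ gives uniform consistency. ∎
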